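# Reinforced random walks and the non-uniqueness of Dubins–Freedman base measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent binary trees of Pólya urns, with initial weights $\alpha,\beta\in(0,\infty]$ that are not both infinite, produce an exchangeable sequence in $[0,1]$. We find every base measure on the open unit square whose Dubins–Freedman prior is the de Finetti measure of this sequence. If one weight is infinite, there is exactly one such base measure. The case $(\infty,1)$ gives a theorem of Mauldin and Williams together with its converse. If both weights are finite, the base measures form a nondegenerate line segment. In particular, the densities $1$ and $x+y$ generate the same prior, which answers the injectivity question of Dubins and Freedman in the negative.

## 1. Introduction

Put an urn at every vertex $\sigma$ of the binary tree $\{0,1\}^*$, with weight $\beta$ on each of the labels $0$ and $1$. A walk starts at the root. At $\sigma$ it draws a label $e$ with probability proportional to its weight, adds one to that weight, and moves to $\sigma e$. Successive walks use the urns as their predecessors left them, and trace out paths $W_1,W_2,\ldots$ in $\{0,1\}^{\mathbb N}$. The value $\beta=\infty$ means that all draws are fair coin tosses.

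Let $V_1,V_2,\ldots$ be the paths produced by a second, independent tree with initial weight $\alpha$. We use them as a scale on which to locate $W_n$:
$$Z_n=\lim_{m\to\infty}\frac1m\,\#\{i\le m: V_i<W_n\},$$
where the order is lexicographic. If $\alpha=\infty$, then $Z_n$ is the number with binary digits $W_n$. Throughout, $\alpha,\beta\in(0,\infty]$ are not both infinite. The sequence $(Z_n)$ turns out to be exchangeable, and we call its de Finetti measure $Q_{\alpha,\beta}$.

We compare $Q_{\alpha,\beta}$ with the priors of Dubins and Freedman (1967). A *base measure* will mean a probability measure $\nu$ on $S=(0,1)^2$. Choose independent points $(X_\sigma,Y_\sigma)$ with law $\nu$. Starting from $I_\varnothing=J_\varnothing=[0,1]$, cut $I_\sigma$ into a left part $I_{\sigma0}$ and a right part $I_{\sigma1}$ in the ratio $X_\sigma:1-X_\sigma$. Cut $J_\sigma$ likewise, using $Y_\sigma$. The expected sums of squared lengths at level $k$ decay geometrically, so both meshes tend to zero almost surely. Hence there is a unique increasing homeomorphism $h$ with $h(I_\sigma)=J_\sigma$ for all $\sigma$. We regard $h$ as a distribution function and write $P_\nu$ for its law.

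Let
$$\mu=\mathrm{Beta}(\alpha,\alpha)\otimes\mathrm{Beta}(\beta,\beta),$$
where $\mathrm{Beta}(\infty,\infty)$ is the unit mass at $1/2$. Our main result, Theorem 9, determines all base measures $\nu$ with $Q_{\alpha,\beta}=P_\nu$. If one weight is infinite, the only solution is $\nu=\mu$. If both are finite, the solutions are exactly
$$\nu=\mu+t\Delta,\quad -1\le t\le1,\qquad\text{where}\quad \Delta=\big[x^\alpha y^\beta-(1-x)^\alpha(1-y)^\beta\big]\,\mu. \tag{B}$$

Mauldin and Williams (1990) proved $Q_{\infty,1}=P_\mu$. Their process was extended to general Pólya trees by Mauldin, Sudderth and Williams (1992) and Lavine (1992), and to trees of exchangeable processes by Monticino (1998). Our first theorem, $Q_{\alpha,\beta}=P_\mu$, is a routine extension of this work. The new part is the existence of other solutions and their complete description.

Dubins and Freedman asked whether $\nu\mapsto P_\nu$ is one-to-one on the base measures not carried by the diagonal. Allaart and Mauldin (2009) proved that it is one-to-one on those among them that are carried by vertical segments. Formula (B) shows that the general answer is no. Our uniqueness statement for $\alpha=\infty$ differs from theirs in that the competing measure $\nu$ is arbitrary. We do not classify the coincidences $P_\nu=P_{\nu'}$ outside the family $Q_{\alpha,\beta}$.

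Like Mauldin and Williams, we work with the amalgamation operator of Graf, Mauldin and Williams (1986). The solutions (B) come from grouping three graphs in two ways, using the classical aggregation property of Dirichlet laws. To exclude other solutions, we change the measure along the two extreme branches of the tree, in the manner of the spine method (see Lyons (1997)). We then test the resulting identities against the iterated integrals of Chen (1957).

## 2. Results

Write $P=P_\mu$, and let $(X,Y)$ have law $\mu$.

**Theorem 1.** *The sequence $(Z_n)$ is almost surely well defined and is exchangeable, and $Q_{\alpha,\beta}=P$.*

*Proof.* The draws from a single Pólya urn are a beta mixture of Bernoulli trials. Applying this at every vertex gives independent points $(X_\sigma,Y_\sigma)$ with law $\mu$, conditionally on which all the walks are independent. Each $V_i$ steps from $\sigma$ to $\sigma0$ with probability $X_\sigma$, and each $W_n$ does so with probability $Y_\sigma$.

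Thus $V_i$ visits $\sigma$ with conditional probability $|I_\sigma|$. By the strong law, $Z_n$ is the common point of the intervals $I_\sigma$ along $W_n$. Then $h(Z_n)$ is the common point of the corresponding $J_\sigma$. It is conditionally uniform, because $W_n$ visits $\sigma$ with probability $|J_\sigma|$. So, given $h$, the $Z_n$ are independent with distribution function $h$. □

Let $\mathcal H$ be the space of increasing homeomorphisms of $[0,1]$, with the uniform metric. The amalgamation $[h_0,h_1]_{x,y}$ is the map whose graph consists of the graphs of $h_0$ and $h_1$, rescaled to $[0,x]\times[0,y]$ and $[x,1]\times[y,1]$. For probabilities $M_0,M_1$ on $\mathcal H$ and a finite signed measure $\rho$ on $S$, let $T_\rho(M_0,M_1)$ be the image of $\rho\otimes M_0\otimes M_1$ under amalgamation. It is linear in $\rho$.

**Lemma 2.** *For a base measure $\nu$, the only probability $M$ on $\mathcal H$ with $M=T_\nu(M,M)$ is $P_\nu$.*

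*Proof.* This is standard. The measure $P_\nu$ is a solution by construction. Iterating the equation $k$ times couples any solution with $P_\nu$ so that both maps send $I_\sigma$ onto $J_\sigma$ for $|\sigma|=k$. Their distance is at most $\max_{|\sigma|=k}|J_\sigma|$, which tends to zero. □

**Lemma 3.** *If $\alpha,\beta<\infty$, then every $\nu$ in* (B) *is a base measure with $P_\nu=P$.*

*Proof.* Take a Dirichlet$(\alpha,\alpha,\alpha)$ vector $(\xi_1,\xi_2,\xi_3)$, a Dirichlet$(\beta,\beta,\beta)$ vector $(\eta_1,\eta_2,\eta_3)$, and three maps with law $P$, all independent. Join the three graphs end to end, giving the $i$th width $\xi_i$ and height $\eta_i$.

The point $\big(\xi_1/(\xi_1+\xi_2),\ \eta_1/(\eta_1+\eta_2)\big)$ has law $\mu$. It is independent of $(\xi_1+\xi_2,\eta_1+\eta_2)$, which has law
$$\mu_+=\mathrm{Beta}(2\alpha,\alpha)\otimes\mathrm{Beta}(2\beta,\beta)=Cx^\alpha y^\beta\mu .$$
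Since $T_\mu(P,P)=P$, grouping the first two pieces shows that the whole graph has law $T_{\mu_+}(P,P)$. Grouping the last two shows that it has law $T_{\mu_-}(P,P)$, where $\mu_-=C(1-x)^\alpha(1-y)^\beta\mu$. The constant $C$ is the same, by symmetry.

Hence $\Delta(S)=0$ and $T_\Delta(P,P)=0$. For $|t|\le1$ the measure $\mu+t\Delta$ is positive, and Lemma 2 applies. □

We turn to the converse, beginning with an infinite weight.

**Lemma 4.** *If $\alpha=\infty$ and $P_\nu=P$, then $\nu=\mu$.*

*Proof.* Here $Z_1$ is uniform. If the smallest dyadic interval containing the nondyadic points $s<t$ has level $k$, the density of $(Z_1,Z_2)$ at $(s,t)$ is
$$\gamma(s,t)=4E[Y(1-Y)]\,(4EY^2)^k .$$
Since $4EY^2>1$, we can write $\gamma(s,t)=\Omega\{[l,r]:l\le s,\ t\le r\}$, where $\Omega$ is a measure on intervals that is carried by the dyadic intervals and gives each of them positive mass.

The equation $P=T_\nu(P,P)$ yields, for almost all $s<t$,
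$$\gamma(s,t)=\Omega'\{[l,r]:l\le s,\ t\le r\}+\int_{\{s<x<t\}}\frac{y(1-y)}{x(1-x)}\,d\nu .$$
Here $\Omega'$ is the $\nu$-average of $(y/x)^2\,\Omega_{[0,x]}+((1-y)/(1-x))^2\,\Omega_{[x,1]}$, and $\Omega_I$ is the copy of $\Omega$ rescaled to $I$.

For $s<s'<t'<t$, form $\gamma(s',t')-\gamma(s,t')-\gamma(s',t)+\gamma(s,t)$. For almost all such choices every term is finite, and the integrals cancel. So $\Omega$ and $\Omega'$ agree on almost every rectangle $\{s<l\le s',\ t'\le r<t\}$, and therefore on $\{0<l<r<1\}$.

Now $\Omega$ charges $[1/2,1]$ and $[0,1/2]$. Hence both $[x/2,x]$ and $[x,(1+x)/2]$ are dyadic intervals for $\nu$-almost every $(x,y)$. Then $x$ and $1-x$ are powers of $2$, so $x=1/2$. Finally, the second marginal of $\nu$ is the law of $h(1/2)$. □

In Lemmas 5–8, both $\alpha$ and $\beta$ are finite. For $a>-\alpha$, define $b=b(a)>-\beta$ by
$$EX^a\,EY^b=1 .$$
The function $b$ is real analytic and strictly decreasing, and it maps $(0,\infty)$ onto $(-\beta,0)$.

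Let $L_a$ be the law of $h$ when the independent points $(X_\sigma,Y_\sigma)$ have law $x^ay^b\mu$ at $\sigma=\varnothing,0,00,\ldots$ and law $\mu$ elsewhere. Thus
$$L_a=T_{x^ay^b\mu}(L_a,P). \tag{1}$$
Let $R_a$ be the image of $L_a$ under the reflection $(x,y)\mapsto(1-x,1-y)$ of graphs. This reflection preserves $P$. Given a second parameter $a'$, put $b'=b(a')$ and
$$\omega(x,y)=x^ay^b(1-x)^{a'}(1-y)^{b'}.$$

**Lemma 5.** *If $P_\nu=P$ and $a,a'>0$, then $\omega\in L^1(\nu)$ and*
$$T_{\omega\nu}(L_a,R_{a'})=T_{\omega\mu}(L_a,R_{a'}).$$

*Proof.* For $\varepsilon>0$ put $\Psi_\varepsilon(h)=\varepsilon\int_0^1h^{-1}(z)^a z^{b+\varepsilon-1}\,dz$. Splitting the integral at $y$ gives
$$\Psi_\varepsilon([h_0,h_1]_{x,y})=x^ay^{b+\varepsilon}\Psi_\varepsilon(h_0)+r_\varepsilon(x,y,h_1). \tag{2}$$
For $z\ge y$, the inverse of the amalgamation is at most $\min\{1,\,x+h_1^{-1}(z)\}$. Since $b<0$, it follows that
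$$0\le r_\varepsilon\le \varepsilon y^b/|b|,\qquad r_\varepsilon\le2^a\big(x^ay^b+\Psi_\varepsilon(h_1)\big). \tag{3}$$

We first show that, for some $\kappa\in(0,\infty)$,
$$\Psi_\varepsilon P\to\kappa L_a\quad\text{weakly as }\varepsilon\downarrow0. \tag{4}$$
Splitting the integral at the right endpoints of all the $J_{0^n}$ gives
$$\Psi_\varepsilon(h)=\sum_{n\ge0}\Big(\prod_{i<n}X_{0^i}^aY_{0^i}^{b+\varepsilon}\Big)\,r_\varepsilon(X_{0^n},Y_{0^n},h_{0^n1}),$$
where $h_\sigma$ is built from the subtree at $\sigma$. The $n$th term has mean $m_\varepsilon^nEr_\varepsilon$, with $m_\varepsilon=E[X^aY^{b+\varepsilon}]<1$. Both $Er_\varepsilon/\varepsilon$ and $(1-m_\varepsilon)/\varepsilon$ have finite positive limits. So $P(\Psi_\varepsilon)$ tends to some $\kappa\in(0,\infty)$, while the mean of each single term tends to zero.

Weight the construction by a term with $n\ge k$, and normalize. The points at vertices of length less than $k$ are then independent, with law $m_\varepsilon^{-1}x^ay^{b+\varepsilon}\mu$ on the leftmost branch and $\mu$ elsewhere. Their joint law does not depend on $n$, and it converges in total variation to the one used for $L_a$. These points determine $h$ to within $\max_{|\sigma|=k}|J_\sigma|$, which tends to zero in the construction of $L_a$. This proves (4).

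Next suppose that $\rho$ is a base measure, that $M=T_\rho(P,M)$, and that $M(\Psi_\varepsilon)$ stays bounded as $\varepsilon\downarrow0$. By (2), (4) and monotone convergence, $x^ay^b\in L^1(\rho)$. By (3) and dominated convergence, the mean of $r_\varepsilon$ under $\rho\otimes M$ tends to zero. Hence (2) and (4) give
$$\Psi_\varepsilon M\to\kappa\, T_{x^ay^b\rho}(L_a,M)\quad\text{weakly}. \tag{5}$$

Taking $\rho=\nu$ and $M=P$, we get $L_a=T_{x^ay^b\nu}(L_a,P)$. The same argument applies to the reflection of $\nu$, and shows that
$$R_{a'}=T_{\nu'}(P,R_{a'}),\qquad \nu'=(1-x)^{a'}(1-y)^{b'}\nu .$$
In particular, $\nu'$ is a probability. The case $\nu=\mu$ of this equation, with (2) and the first bound in (3), gives
$$R_{a'}(\Psi_\varepsilon)\le\big(P(\Psi_\varepsilon)+\varepsilon/|b|\big)\,E[Y^b(1-Y)^{b'}],$$
which is bounded. So (5) applies with $\rho=\nu'$ and $M=R_{a'}$. It shows that $\omega\in L^1(\nu)$ and $\Psi_\varepsilon R_{a'}\to\kappa T_{\omega\nu}(L_a,R_{a'})$. The left side does not depend on $\nu$, and the lemma follows. □

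The laws $L_a$ simplify when $a$ is large. Let $\xi$ be a Gamma$(\alpha)$ variable independent of $(Z_n)$, so that $E\xi^s=(\alpha)_s=\alpha(\alpha+1)\cdots(\alpha+s-1)$.

**Lemma 6.** *Choose $h$ with law $L_a$, and sample $Z_1^a,\dots,Z_j^a$ independently from $h$. As $a\to\infty$, the vector $a(1-Z^a_1,\dots,1-Z^a_j)$ converges in law to $\xi(1-Z_1,\dots,1-Z_j)$, and each of its moments stays bounded.*

*Proof.* In (1), the root point $(X_a,Y_a)$ has law $\mathrm{Beta}(\alpha+a,\alpha)\otimes\mathrm{Beta}(\beta+b,\beta)$. So $a(1-X_a)\to\xi$ in law, its $s$th moment is at most $(\alpha)_s$, and $EY_a\to0$. Outside an event of probability at most $jEY_a$, all $j$ points come from the right piece, which has law $P$. This gives the convergence in law.

A point from the left piece has the form $X_aZ'$, where $Z'$ is an independent copy of $Z_1^a$. Since $1-X_aZ'\le(1-X_a)+(1-Z')$, we have for every integer $s\ge1$
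$$\|a(1-Z_1^a)\|_s\le(\alpha)_s^{1/s}+(EY_a)^{1/s}\,\|a(1-Z^a_1)\|_s .$$
This bounds the moments. □

The limiting moments that we need are
$$u_s=\frac{E(\xi Z_1)^s}{s!},\qquad v_s=\frac{E(\xi|Z_1-Z_2|)^s}{s!}\qquad(s\ge0).$$
Put $k_s=(\alpha)_s/s!$, $c_s=(2\alpha)_s/(\alpha)_s$ and $\theta=E[Y^2+(1-Y)^2]<1$. In the equation $P=T_\mu(P,P)$, multiply the horizontal axis by an independent Gamma$(2\alpha)$ variable. The two pieces then have independent Gamma$(\alpha)$ widths. Independently of these widths, one sample falls in either piece with probability $1/2$, and two samples fall in the same piece with probability $\theta$. Also $Z_1$ and $1-Z_1$ have the same law. Therefore, with $*$ denoting convolution,
$$(2c_s-1)u_s=(k*u)_s,\qquad (c_s-\theta)v_s=(1-\theta)(u*u)_s. \tag{6}$$
Define symmetric binary forms by
$$e_s(\lambda,\lambda')=\frac1{v_s}\sum_{i=0}^su_iu_{s-i}\lambda^i\lambda'^{\,s-i},\qquad q_s=e_{s+2}-(\lambda+\lambda')e_{s+1}+\lambda\lambda'e_s .$$

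**Lemma 7.** *If $\alpha\ne1$, the forms $q_0,q_1,\ldots$ have no common zero in $\mathbb C^2\setminus\{0\}$.*

*Proof.* The functions
$$u(z)=\sum_s u_sz^s=E(1-zZ_1)^{-\alpha},\qquad v(z)=\sum_s v_sz^s=E(1-z|Z_1-Z_2|)^{-\alpha}$$
extend analytically to $\mathbb C\setminus[1,\infty)$. We first check that
$$u(z)\to\infty\quad\text{and}\quad v(z)/u(z)\to0\qquad\text{as }z\uparrow1. \tag{7}$$
On an event of probability $1/2$ independent of $X_\varnothing$, we have $Z_1\ge X_\varnothing$. Since $E(1-X)^{-\alpha}=\infty$, the first assertion follows.

For the second, note that $u_s=k_sEZ_1^s$ and $EZ_1^s\ge EZ_1\,EZ_1^{s-1}$, so $u_{s-1}/u_s$ is bounded. For fixed $n$, therefore,
$$(u*u)_s\le O(u_s)+EZ_1^n\,(k*u)_s .$$
Since $c_s\sim\Gamma(\alpha)s^\alpha/\Gamma(2\alpha)$, equation (6) gives $\limsup v_s/u_s\le2EZ_1^n$. Letting $n\to\infty$ proves (7).

By symmetry and homogeneity, a common zero may be taken to be $(1,\tau)$ with $|\tau|\le1$. By (6), $e_s(1,1)=(c_s-\theta)/(1-\theta)$. Hence
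$$q_0(1,1)=\frac{\alpha-1}{(\alpha+1)(1-\theta)}\ne0,$$
and $\tau\ne1$. Solving the recurrence $q_s(1,\tau)=0$ gives $e_s(1,\tau)=A+(1-A)\tau^s$ for some $A\in\mathbb C$. Equivalently,
$$u(z)u(\tau z)=Av(z)+(1-A)v(\tau z),\qquad|z|<1. \tag{8}$$
Divide by $u(z)$ and let $z\uparrow1$. By (7), $u(\tau)=0$, so $\tau$ is not real. Nor is $A$ real. Otherwise the equation $(1+\tau)u_1/v_1=A+(1-A)\tau$ would give $u_1/v_1=1/2$, that is, $E|Z_1-Z_2|=1$.

Equation (8) also holds with $\bar\tau,\bar A$ in place of $\tau,A$. View the two equations as a linear system for $u(z)$ and $v(z)$. Its coefficients and right sides are analytic in a neighbourhood of $[0,1]$, and its determinant at $0$ is $A-\bar A\ne0$. Thus $u$ and $v$ continue meromorphically across $1$. They have no other singularity on the unit circle, so $u_s$ and $v_s$ are polynomials in $s$ up to exponentially small errors.

By (7), $u$ has a pole at $1$, of order $m\ge1$, say. The second equation in (6) shows that $v_s$ has exact order $s^{2m-1-\alpha}$. Hence $\alpha$ is an integer. The generating function of $k*u$ is $(1-z)^{-\alpha}u(z)$, so the leading terms of the first equation in (6) give
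$$2=\frac{\Gamma(2\alpha)\Gamma(m)}{\Gamma(\alpha)\Gamma(m+\alpha)}=EX^{m-\alpha}.$$
This is impossible for the integer $m-\alpha$. Indeed, $EX^j\le1$ for $j\ge0$, while $EX^j\ge EX^{-1}>2$ for $j\le-1$ by Jensen's inequality. □

We now convert Lemma 5 into linear equations. Let $w=w_1\cdots w_n$ be a word in the letters $\mathsf x,\mathsf y$, which occur $i(w)$ and $j(w)$ times respectively. Call $(i(w),j(w))$ its *type*. Put $\chi_\varnothing=1$ and
$$\chi_w(h)=\int_{0<z_1<\dots<z_n<1}dw_1(z_1)\cdots dw_n(z_n),\qquad d\mathsf x(z)=dz,\quad d\mathsf y(z)=dh(z).$$
Splitting the domain of integration at $x$ gives Chen's identity:
$$\chi_w([h_0,h_1]_{x,y})=\sum_{w=w'w''}x^{i(w')}y^{j(w')}(1-x)^{i(w'')}(1-y)^{j(w'')}\chi_{w'}(h_0)\chi_{w''}(h_1). \tag{9}$$
Let $p_w(x,y)$ be the mean of (9) when $(h_0,h_1)$ has law $L_a\otimes R_{a'}$. It is a polynomial of degree at most $i(w)$ in $x$ and at most $j(w)$ in $y$.

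The coefficients of $p_w$ are real analytic in $(a,a')\in(-\alpha,\infty)^2$. Indeed, for nonempty $w$, equations (1) and (9) express
$$\big(1-E[X^{a+i(w)}Y^{b+j(w)}]\big)\,L_a(\chi_w)$$
in terms of shorter words, with analytic coefficients, and the first factor is positive. The means under $R_{a'}$ are obtained by reversing words.

Let $\Pi$ be the space of real polynomials of degree at most $2$ in $y$. Let $\Pi_N\subset\Pi$ consist of those of degree at most $N$ in $x$.

**Lemma 8.** *Suppose that $\alpha\ne1$ or that $\alpha=\beta=1$. For almost every $(a,a')$, any two linear functionals on $\mathbb R[x,y]$ that vanish on all the $p_w$ are linearly dependent on $\Pi$.*

*Proof.* A minor formed from coefficients of the $p_w$ is analytic. If it is nonzero at one parameter value, it is nonzero almost everywhere. Moreover, rank cannot increase on passing to a limit. We may therefore prove almost-everywhere lower bounds on rank by taking limits of rescaled linear combinations as $a\to\infty$.

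Let $\mathcal E_N\subset\Pi_N$ be the span of the $p_w$ with $i(w)\le N$ and $j(w)\le2$. For $r+s\le N$, consider
$$\Phi_{r,s}(h)=\iint z_1^r|z_1-z_2|^s\,dh(z_1)\,dh(z_2).$$
Expanding in the spacings determined by $z_1,z_2$ shows that $\Phi_{r,s}$ is a linear combination of the corresponding $\chi_w$. So $E\Phi_{r,s}([h_0,h_1]_{x,y})\in\mathcal E_N$.

Take $a'=a\to\infty$, and distinguish whether two, one or none of the samples come from the left piece. By Lemma 6, $a^sE\Phi_{r,s}([h_0,h_1]_{x,y})/(s!\,v_s)$ converges to $x^r\pi_s$, where
$$\pi_s=y^2x^s+2y(1-y)\,e_s(x,1-x)+(1-y)^2(1-x)^s .$$
The convergence is pointwise on $S$, and hence holds for the coefficients.

Using the basis $y^2,\ 2y(1-y),\ (1-y)^2$, identify $\Pi_N$ with the triples of forms of degree $N$ in $(\lambda,\lambda')=(x,1-x)$. The span of the limits contains every multiple of $(\lambda^s,e_s,\lambda'^{\,s})$ by a form of degree $N-s$.

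*Case 1: $\alpha\ne1$.* Combining three consecutive triples shows that this span contains all degree $N$ multiples of $(0,q_s,0)$. By Lemma 7 and the Nullstellensatz, it contains every $(0,f,0)$ when $N$ is large. The triples with $s=0,1$ then supply every $(f_1,f,f_2)$ such that $\lambda-\lambda'$ divides $f_1-f_2$. These form a subspace of codimension one.

Thus, for almost every $(a,a')$, the space $\mathcal E_N$ has codimension at most one in $\Pi_N$ for all large $N$. This proves the assertion.

*Case 2: $\alpha=\beta=1$.* Now (6) gives $u_1=1/2$, $u_2=3/8$ and $v_2=1/7$. The coefficients of $x^N$ in $x^{N-s}\pi_s$, for $s=0,1,2$, are
$$(1,1,1),\qquad(1,0,-1),\qquad(1,7/2,1).$$
They are linearly independent. So, almost everywhere, $\Pi_N=\mathcal E_N+\Pi_{N-1}$ for all $N\ge2$. A functional vanishing on the $p_w$ is then determined on $\Pi$ by its restriction to $\Pi_2$.

Let $\mathcal U\supset\Pi_2$ be spanned by the $x^iy^j$ with $i,j\le3$ and $(i,j)\neq(3,3)$. It remains to show that the $p_w$ of these types span a subspace of codimension at most one in $\mathcal U$, almost everywhere. For this we use a different limit.

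Put $n(w)=i(w)!\,j(w)!\,P(\chi_w)$. By (9), for a word of type $(i,j)$ and length at least two,
$$(ij+i+j-1)\,n(w)=\sum n(w')n(w''), \tag{10}$$
where the sum is over factorizations $w=w'w''$ into nonempty words. The function $n$ is unchanged by reversing a word or interchanging the letters. We have $n(\mathsf x^i)=1$, and (10) gives
$$n(\mathsf{yx})=\tfrac12,\quad n(\mathsf{yxx})=\tfrac38,\quad n(\mathsf{xyx})=\tfrac14,\quad n(\mathsf{xxyx})=\tfrac3{16},\quad n(\mathsf{yxyx})=\tfrac3{28},\quad n(\mathsf{yxxy})=\tfrac17 .$$

Here $(a+1)(b+1)=1$. Choose $a'=b$, so that $b'=a$. Then $R_{a'}$ is the image of $L_a$ under $(x,y)\mapsto(1-y,1-x)$, a reflection that reverses words and interchanges the letters.

If $w'$ begins with $\mathsf y$, integrating out the $\mathsf x$ variables expresses $L_a(\chi_{w'})$ as the mean of a continuous function of the $1-Z^a_l$ that is homogeneous of degree $i(w')$. By Lemma 6,
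$$a^{i(w')}L_a(\chi_{w'})\to n(w')/j(w')!\,.$$
By reflection, $a^{j(w'')}R_{a'}(\chi_{w''})\to n(w'')/i(w'')!$ if $w''$ ends with $\mathsf x$. So for a word $w=\mathsf y\cdots\mathsf x$ of type $(i,j)$,
$$a^{i+j}p_w\Big(1-\frac xa,\frac ya\Big)\longrightarrow\sum_{w=w'w''}n(w')n(w'')\,\frac{x^{i(w'')}}{i(w'')!}\,\frac{y^{j(w')}}{j(w')!}, \tag{11}$$
where empty factors are allowed. The substitution on the left is an automorphism of $\mathcal U$.

Consider a functional on $\mathcal U$ that vanishes on $p_\varnothing=1$ and on the limits (11) of the allowed types. Let $d_{kl}$ be its value at $x^ky^l/(k!\,l!)$. Then $d_{00}=0$, and (10) gives
$$d_{i0}+d_{0j}+(ij+i+j-1)\,\bar d_w=0. \tag{12}$$
Here $\bar d_w$ is the average of $d_{i(w''),j(w')}$ over factorizations into nonempty words, with weights proportional to $n(w')n(w'')$. Thus $\bar d_w$ depends only on the type of $w$, and $B_{ij}=(ij+i+j-1)\bar d_w$ satisfies
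$$B_{ij}-B_{i1}-B_{1j}+B_{11}=0. \tag{13}$$

Write $d_{11}=D$, $d_{21}=D+F$, $d_{12}=D+G$, $d_{22}=D+H$ and $d_{31}=D+K$. Listing factorizations by increasing length of $w'$, we obtain the following table.

| $w$ | weights | $\bar d_w-D$ |
|---|---|---|
| $\mathsf{yx}$ | $1$ | $0$ |
| $\mathsf{yxx}$ | $2:1$ | $2F/3$ |
| $\mathsf{yyx}$ | $1:2$ | $2G/3$ |
| $\mathsf{yxyx}$ | $1:1:1$ | $(F+G)/3$ |
| $\mathsf{yyxx}$ | $3:8:3$ | $(3F+8H+3G)/14$ |
| $\mathsf{yxxx}$ | $8:4:3$ | $(8K+4F)/15$ |
| $\mathsf{yxxyx}$ | $21:14:21:16$ | $(21K+14F+16G)/72$ |
| $\mathsf{yxyxx}$ | $21:21:28:12$ | $(21K+21F+28H+12G)/82$ |

The two words of type $(2,2)$ give $H=5(F+G)/24$, and (13) at $(2,2)$ gives $D=(F+G)/3$. Equating the last two rows gives $K=(56F-2G)/15$, and their common value is $(77F+11G)/60$. Now (13) at $(3,2)$ reads
$$0=2D+\frac{77F+11G}6-\frac{16K+8F}5-\frac{8G}3=\frac{39G-7F}{150}.$$
Reversing words and interchanging the letters transposes the system (12), so also $39F=7G$.

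Hence $F=G=0$. It follows that $D=H=K=0$ and, by symmetry, $d_{13}=0$. All the $B_{ij}$ vanish, and the words $\mathsf{yyxxx}$ and $\mathsf{yyyxx}$ give $d_{32}=d_{23}=0$. By (12), the remaining entries satisfy
$$d_{10}=d_{20}=d_{30}=-d_{01}=-d_{02}=-d_{03}.$$
The functionals in question therefore form a space of dimension at most one, as required. □

We can now prove the main result.

**Theorem 9.** *Let $\alpha,\beta\in(0,\infty]$, not both infinite, and let $\nu$ be any probability measure on $(0,1)^2$.*

(i) *If $\alpha$ or $\beta$ is infinite, then $Q_{\alpha,\beta}=P_\nu$ if and only if $\nu=\mu$.*

(ii) *If both are finite, then $Q_{\alpha,\beta}=P_\nu$ if and only if, for some $t\in[-1,1]$,*
$$d\nu=\Big(1+t\big[x^\alpha y^\beta-(1-x)^\alpha(1-y)^\beta\big]\Big)\,d\mu .$$

*Proof.* Sufficiency is given by Theorem 1 and Lemma 3. Suppose that $P_\nu=P$. Interchanging the axes replaces $h$ by $h^{-1}$ and exchanges $\alpha$ with $\beta$. So (i) follows from Lemma 4, and in (ii) we may assume the hypothesis of Lemma 8.

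For continuous $\varphi$ with compact support in $(0,1)$, put
$$f_\varphi(b,b')=\int\varphi(x)\,y^b(1-y)^{b'}\,d(\nu-\mu),$$
and define $g_\varphi$ in the same way with $\Delta$ in place of $\nu-\mu$. By Lemma 5, these integrals converge absolutely for $b,b'\in(-\beta,0)$. They therefore converge, and are real analytic, on $(-\beta,\infty)^2$.

Lemma 5, applied to $\nu$ and to $\mu+\Delta$, shows that the finite signed measures $\omega(\nu-\mu)$ and $\omega\Delta$ annihilate every $p_w$ when $a,a'>0$. By Lemma 8, they are linearly dependent on $\Pi$ for almost all such $(a,a')$. By the Weierstrass theorem, the dependence extends to the functions $\varphi(x)x^{-a}(1-x)^{-a'}y^j$ with $j=0,1$. Thus, for any two test functions $\varphi,\psi$,
$$f_\varphi(b+j,b')\,g_\psi(b,b')=g_\varphi(b+j,b')\,f_\psi(b,b'),\qquad j=0,1, \tag{14}$$
on a dense subset of $(-\beta,0)^2$. By analyticity, (14) holds throughout $(-\beta,\infty)^2$.

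Set $b'=0$ and $b=n$, a nonnegative integer. The first marginal of $y^n\Delta$ has a positive density near $x=1$, so we may choose $\psi$ with $g_\psi(n,0)\ne0$. Then (14) gives a number $t_n$ such that
$$f_\varphi(n,0)=t_ng_\varphi(n,0),\qquad f_\varphi(n+1,0)=t_ng_\varphi(n+1,0)$$
for all $\varphi$. Hence $t_{n+1}=t_n$. Call the common value $t$.

The finite signed measure $\nu-\mu-t\Delta$ annihilates every $\varphi(x)y^n$, so it is zero. Finally, $x^\alpha y^\beta-(1-x)^\alpha(1-y)^\beta$ is continuous with range $(-1,1)$ on $S$, and $\mu$ has full support. So $\nu\ge0$ forces $|t|\le1$. □

The Glivenko–Cantelli theorem, applied conditionally on $h$, gives a version in terms of the urns alone.

**Theorem 9a.** *For $\alpha,\beta$ as in Theorem 9, the empirical distribution functions of $Z_1,\dots,Z_n$ converge uniformly, almost surely. Their limit has law $P_\nu$ exactly when the base measure $\nu$ is one of those listed in Theorem 9.*

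## 3. Application

The weights $(\infty,1)$, $(1,\infty)$ and $(1,1)$ correspond to the uniform measures on the vertical bisector, the horizontal bisector and the whole square. Since $xy-(1-x)(1-y)=x+y-1$, Theorem 9 gives the following.

**Theorem 10.** *The uniform measure on either bisector shares its prior with no other base measure on $(0,1)^2$. The uniform measure on the square shares its prior with exactly the base measures of density $1+t(x+y-1)$, $|t|\le1$. In particular, $\nu\mapsto P_\nu$ is not one-to-one, even among base measures with polynomial densities bounded away from zero.*

Under the density $1+t(x+y-1)$, each coordinate has mean $1/2+t/12$. So even the mean of a base measure cannot in general be recovered from its prior.

Theorem 9 also lets us compute with the symmetric measure $\mu$ in place of any other member of the segment (B).

**Theorem 11.** *Let $\alpha,\beta<\infty$ and let $\nu$ be as in* (B). *Under $P_\nu$, the first moment $\int z\,dh(z)$ has mean $1/2$ and variance*
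$$\frac{\alpha+\beta+1}{4(7\alpha\beta+3\alpha+3\beta+1)}.$$

*Proof.* We may take $\nu=\mu$. The quantity $A(h)=\int_0^1h(z)\,dz-\frac12=\frac12-\int z\,dh(z)$ has mean zero, by reflection. It satisfies
$$A([h_0,h_1]_{x,y})=xyA(h_0)+(1-x)(1-y)A(h_1)+\tfrac12(y-x).$$
Squaring and taking means gives
$$EA^2=2\,EX^2\,EY^2\,EA^2+\tfrac14E(X-Y)^2 .$$
Substitute $EX=EY=1/2$, $EX^2=(\alpha+1)/(4\alpha+2)$ and $EY^2=(\beta+1)/(4\beta+2)$, and solve for $EA^2$. □

For all the densities $1+t(x+y-1)$, the variance is $3/56$. With $\beta=1$ and $\alpha\to\infty$, the formula tends to the value $1/40$ found by Mauldin and Williams.
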